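# A SHORT PROOF OF THE CHEN–GU CONVERGENCE GUARANTEE FOR NON-CONVEX REGULARIZED LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen and Gu analyzed the generalized gradient method for least squares regularized by a weakly convex sparseness measure. They assumed that the null space constant is below one, that the regularization parameter is matched to the noise, and that the non-convexity is small relative to the initial error. They proved that the method then reaches an explicit neighborhood of the sparse signal. This paper gives a short, self-contained proof. We bound the slopes of the penalty and never compare values of the objective, which reduces the theorem to one estimate on weighted $\ell_1$ norms. The argument also allows more non-convexity and gives smaller error constants. If the resulting error bound does not exceed the assumed bound on the initial error, it holds for all sufficiently late iterates.

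***Index Terms***— Sparse recovery, weak convexity, null space constant, generalized gradient method.

## 1. INTRODUCTION

Sparse recovery asks for a vector $\mathbf{x}^*\in\mathbb{R}^N$ with at most $K$ nonzero entries, given

$$\mathbf{y}=\mathbf{A}\mathbf{x}^*+\mathbf{e}.\tag{1}$$

Here $\mathbf{A}$ is a nonzero $M\times N$ matrix, $M<N$, and $\mathbf{e}$ is noise. A common approach is to minimize

$$G(\mathbf{x})=J(\mathbf{x})+\lambda\|\mathbf{A}\mathbf{x}-\mathbf{y}\|_2^2\tag{2}$$

for a penalty $J$ that favors sparsity. If $J$ is non-convex, a local method may stall far from $\mathbf{x}^*$. Chen and Gu [1, Theorem 1] ruled this out for the generalized gradient method, under a null space condition, a prescribed choice of $\lambda$, and a bound on the non-convexity.

Their proof, the only one we know, goes through function values. It imports a growth estimate for $J$ from the companion paper [2] and transfers it to $G$. Weak convexity then converts growth into a gradient inequality on a smaller ball. A further lemma from [2] shows that this ball contains the initial point.

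This paper obtains the gradient inequality directly. All slopes of the penalty are at most its slope $\alpha$ at the origin. Off the support of $\mathbf{x}^*$, the entries of a nearby point are small, so their slopes are not much less than $\alpha$. The null space condition says that these entries carry most of the $\ell_1$ mass of a null vector. Their pull toward $\mathbf{x}^*$ therefore outweighs anything that happens on the support. Section 4 contains the whole argument and invokes no result of [1] or [2].

## 2. PRELIMINARY

### 2.1. Null Space Constant

For an index set $S$, the vector $\mathbf{z}_S$ agrees with $\mathbf{z}$ on $S$ and vanishes on the complement $S^c$. We write $\mathcal{N}(\mathbf{A})$ for the null space of $\mathbf{A}$ and $\sigma_{\min}(\mathbf{A})$ for its least nonzero singular value.

**Definition 1.** *The null space constant $\gamma=\gamma(J,\mathbf{A},K)$ is the least $\gamma\ge0$ for which*

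$$J(\mathbf{z}_S)\le\gamma J(\mathbf{z}_{S^c})\quad\text{whenever }\mathbf{z}\in\mathcal{N}(\mathbf{A})\text{ and }\#S\le K.\tag{3}$$

### 2.2. Weak Convexity

A function $F$ is weakly convex on $[0,\infty)$, with parameter $\rho\le0$, if $H(t)=F(t)-\rho t^2$ is convex there [3]. Its generalized gradients at $t>0$ form the interval

$$\partial F(t)=\partial H(t)+2\rho t=[F'_-(t),F'_+(t)],$$

where $F'_\pm$ are the one-sided derivatives. For even $F$ we have $\partial F(-t)=-\partial F(t)$. As in [1], we set $\partial F(0)=\{0\}$.

## 3. MAIN CONTRIBUTION

We state a bound on scalar slopes, the gradient inequality it implies, and the convergence theorem.

### 3.1. Sparsity-inducing Penalty

The penalties are those of [1], namely $J(\mathbf{x})=\sum_{i=1}^NF(x_i)$ with $F$ as follows.

**Definition 2.** *A function $F:\mathbb{R}\to\mathbb{R}$ is a weakly convex sparseness measure if*

1) *it is even, vanishes at $0$, and is not the zero function;*
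2) *it is non-decreasing on $[0,\infty)$;*
3) *$F(t)/t$ is non-increasing for $t>0$;*
4) *it is weakly convex on $[0,\infty)$, with parameter $\rho\le0$.*

Put $\alpha=\lim_{t\downarrow0}F(t)/t$. This is the parameter $\alpha$ of [1, 2]. It is introduced there by $F(t)\le\alpha|t|$, and the inequality $F(t)\ge\alpha|t|+\rho t^2$ of [2, Lemma 2] fixes its value. The ratio $-\rho/\alpha$ is called the non-convexity of $J$.

**Lemma 1.** *For a weakly convex sparseness measure $F$, the limit $\alpha$ is finite. For all $t>0$ and $f\in\partial F(t)$, we have $0<F(t)\le\alpha t$ and*

$$\max\{0,\ \alpha+2\rho t\}\le f\le\alpha.\tag{4}$$

*Proof.* See Section 4.1. □

### 3.2. Convergence Analysis of the Generalized Gradient Method

With step size $\kappa>0$, the method is

$$\mathbf{x}(n+1)=\mathbf{x}(n)-\kappa\nabla G(\mathbf{x}(n)),\qquad \nabla G(\mathbf{x})=\nabla J(\mathbf{x})+2\lambda\mathbf{A}^{\mathrm T}(\mathbf{A}\mathbf{x}-\mathbf{y}).\tag{5}$$

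The $i$th entry of $\nabla J(\mathbf{x})$ is any $f(x_i)\in\partial F(x_i)$.

Suppose $\gamma<1$. Fix $M_0>0$ and a noise bound $\varepsilon>0$ with $\|\mathbf{e}\|_2\le\varepsilon$, and set

$$C_1=\frac{F(M_0)}{M_0}\,\frac{1-\gamma}{1+\gamma},\qquad C_2=\frac{\alpha\sqrt N+C_1}{C_1\sigma_{\min}(\mathbf{A})},\qquad \lambda=\frac{C_1C_2}{2\varepsilon}.\tag{6}$$

For $\varepsilon=\|\mathbf{e}\|_2$ these are the choices of [1]. Also let

$$d=\sup_{\|\mathbf{x}-\mathbf{x}^*\|_2\le M_0}\|\nabla G(\mathbf{x})\|_2^2,$$

which is finite by (4). The supremum covers all choices of generalized gradient. If the method selects them by a fixed rule, it may be taken over that rule alone.

**Lemma 2.** *Let $J$ be formed by a weakly convex sparseness measure, with $\gamma=\gamma(J,\mathbf{A},K)<1$. Let $\|\mathbf{x}^*\|_0\le K$, let $\lambda$ be given by (6), and suppose that*

$$\frac{-\rho}{\alpha}\le\frac{1-\gamma}{4M_0}.\tag{7}$$

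*Then every $\mathbf{x}$ with $\|\mathbf{x}-\mathbf{x}^*\|_2\le M_0$ satisfies*

$$(\mathbf{x}-\mathbf{x}^*)^{\mathrm T}\nabla G(\mathbf{x})\ge\frac{C_1}{2}\big(\|\mathbf{x}-\mathbf{x}^*\|_2-2C_2\varepsilon\big).\tag{8}$$

*Moreover, $\sqrt d\ge C_1/2$.*

*Proof.* See Section 4.2. □

Thus $-\nabla G(\mathbf{x})$ makes an acute angle with $\mathbf{x}^*-\mathbf{x}$ throughout the ball of radius $M_0$, except within the noise level of its center. The convergence guarantee follows.

**Theorem 1.** *Assume the hypotheses of Lemma 2 and $\|\mathbf{x}(0)-\mathbf{x}^*\|_2\le M_0$. For every $\kappa>0$ there is an index $n_0\le M_0^2/\kappa^2$ such that $\hat{\mathbf{x}}=\mathbf{x}(n_0)$ satisfies*

$$\|\hat{\mathbf{x}}-\mathbf{x}^*\|_2\le R:=3(d+1)C_1^{-1}\kappa+2C_2\varepsilon.\tag{9}$$

*If $R\le M_0$, then $\|\mathbf{x}(n)-\mathbf{x}^*\|_2\le R$ for all $n\ge n_0$.*

*Proof.* See Section 4.3. □

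In Theorem 1 of [1], the non-convexity hypothesis and the conclusion are, respectively,

$$\frac{-\rho}{\alpha}\le\frac{1-\gamma}{(5+3\gamma)M_0}\qquad\text{and}\qquad\|\hat{\mathbf{x}}-\mathbf{x}^*\|_2\le6(d+1)C_1^{-1}\kappa+3C_2\|\mathbf{e}\|_2.\tag{10}$$

That hypothesis implies (7), and (9) with $\varepsilon=\|\mathbf{e}\|_2$ implies that conclusion. Hence Theorem 1 contains the result of [1] in full.

In [1], recovery means entering the neighborhood in (10) after finitely many steps. If its radius exceeds $M_0$, the initial point already lies in it. Otherwise $R\le M_0$, and Theorem 1 shows that all late iterates lie in it as well.

### 3.3. Discussion

*What is removed.* The proof needs no growth estimate for $J$ or $G$ ([2, Lemma 3] and [1, Lemma 2]). It also dispenses with subadditivity of $F$ and with the weak convexity inequality for two arguments of arbitrary signs, both established in [2, Lemma 2]. The auxiliary radius $C_1/(-4\rho)$ never appears, so its comparison with $M_0$ in [1, Lemma 5] is unnecessary. In their place, the non-convexity hypothesis is used once, to bound the number $\alpha+2\rho M_0$ from below.

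*What is borrowed.* The orthogonal splitting of the error and the completion of a square follow [1, Section 4.1]. The bounds $0\le f\le\alpha$ occur in [2, Lemma 2]. The passage from (3) to its $\ell_1$ version is one direction of [2, Theorem 2]. We reprove each of these.

Viewing the slopes of a non-convex penalty as $\ell_1$ weights is the idea behind local linear approximation and reweighting [4, 5]. Lower bounds on such weights off the support are used in the analysis of multi-stage convex relaxations [6, 7]. Loh and Wainwright [8] test stationarity against the error vector, under restricted strong convexity. The link between the null space property and linear growth of the $\ell_1$ norm is developed in [9].

Section 4.3 is the classical distance argument for subgradient methods [10]. Davis et al. [11, Theorem 4.3] use a similar division into two cases for sharp weakly convex functions. Their theorem assumes a growth condition, so it does not replace Lemma 2.

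*The condition $R\le M_0$.* A bound on all late iterates needs some restriction of this kind. Let $\mathbf{v}$ be a unit right singular vector of $\mathbf{A}$ with singular value $\sigma>0$. Put $s_n=|\mathbf{v}^{\mathrm T}(\mathbf{x}(n)-\mathbf{x}^*)|$ and $B=\alpha\sqrt N+C_1C_2\sigma$. By (4)–(6),

$$s_{n+1}\ge(2\kappa\lambda\sigma^2-1)s_n-\kappa B.$$

If $\kappa\lambda\sigma^2\ge3$ and $\lambda\sigma^2s_0\ge B$, induction gives $s_n\ge2^ns_0$. For fixed $\kappa$ and $s_0>0$, both conditions hold once $\varepsilon$ is small enough.

## 4. PROOF

### 4.1. Proof of Lemma 1

*Proof.* Properties 1)–3) give $F(t)>0$ for $t>0$ and $\alpha=\sup_{t>0}F(t)/t$. The function $H$ is convex, vanishes at $0$, and has subgradient $f-2\rho t$ at $t$. Hence

$$\alpha=\lim_{s\downarrow0}\frac{H(s)}{s}\le\frac{H(t)}{t}\le f-2\rho t,$$

so $\alpha$ is finite and $f\ge\alpha+2\rho t$. Since $F$ is non-decreasing on $[0,\infty)$ and $F(s)\le sF(t)/t$ for $s>t$, we also have

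$$0\le F'_-(t)\le f\le F'_+(t)\le F(t)/t\le\alpha.\qquad\square$$

### 4.2. Proof of Lemma 2

*Proof.* Let $S$ be the support of $\mathbf{x}^*$ and let $\mathbf{u}=\mathbf{x}-\mathbf{x}^*$. Define

$$\beta=\alpha(1+\gamma)/2,\qquad\Phi(\mathbf{v})=\beta\|\mathbf{v}_{S^c}\|_1-\alpha\|\mathbf{v}_S\|_1.$$

Condition (7) says exactly that $\alpha+2\rho M_0\ge\beta$. For $i\notin S$ we have $x_i=u_i$ and $|u_i|\le M_0$, so (4) gives $u_if(x_i)\ge\beta|u_i|$. For $i\in S$ it gives $u_if(x_i)\ge-\alpha|u_i|$. Summing,

$$\mathbf{u}^{\mathrm T}\nabla J(\mathbf{x})\ge\Phi(\mathbf{u}).\tag{11}$$

Write $\mathbf{u}=\mathbf{z}+\mathbf{w}$ with $\mathbf{z}\in\mathcal{N}(\mathbf{A})$ and $\mathbf{w}\perp\mathcal{N}(\mathbf{A})$. Put $a=\|\mathbf{A}\mathbf{u}\|_2$, so that $\|\mathbf{w}\|_2\le a/\sigma_{\min}(\mathbf{A})$. Apply (3) to $t\mathbf{z}$, divide by $\alpha t$, and let $t\downarrow0$. This gives $\|\mathbf{z}_S\|_1\le\gamma\|\mathbf{z}_{S^c}\|_1$. Together with $\alpha\ge F(M_0)/M_0$, it yields

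$$\Phi(\mathbf{z})\ge\frac{\alpha(1-\gamma)}{2}\|\mathbf{z}_{S^c}\|_1\ge\frac{\alpha(1-\gamma)}{2(1+\gamma)}\|\mathbf{z}\|_1\ge\frac{C_1}{2}\|\mathbf{z}\|_2.$$

Since $0<\beta\le\alpha$, the triangle inequality and (6) now give

$$\begin{aligned}\Phi(\mathbf{u})\ge\Phi(\mathbf{z})-\alpha\|\mathbf{w}\|_1&\ge\frac{C_1}{2}\|\mathbf{u}\|_2-\Big(\frac{C_1}{2}+\alpha\sqrt N\Big)\|\mathbf{w}\|_2\\&\ge\frac{C_1}{2}\|\mathbf{u}\|_2-C_1C_2a.\end{aligned}\tag{12}$$

The least squares term contributes $2\lambda(\mathbf{A}\mathbf{u})^{\mathrm T}(\mathbf{A}\mathbf{u}-\mathbf{e})\ge C_1C_2(a^2/\varepsilon-a)$. Combining this with (11) and (12),

$$\mathbf{u}^{\mathrm T}\nabla G(\mathbf{x})\ge\frac{C_1}{2}\|\mathbf{u}\|_2+\frac{C_1C_2}{\varepsilon}\,(a^2-2a\varepsilon).\tag{13}$$

As $a^2-2a\varepsilon\ge-\varepsilon^2$, this proves (8).

Finally, $M<N$ lets us take $\mathbf{u}\in\mathcal{N}(\mathbf{A})$ of length $M_0$ in (13). Then $a=0$, and the Cauchy–Schwarz inequality gives $\sqrt d\ge C_1/2$. □

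### 4.3. Proof of Theorem 1

*Proof.* Put $r_n=\|\mathbf{x}(n)-\mathbf{x}^*\|_2$ and $b=(d+1)C_1^{-1}\kappa+2C_2\varepsilon\le R$. If $b\le r_n\le M_0$, expanding the square in (5) and using (8) gives

$$r_{n+1}^2\le r_n^2-\kappa C_1(r_n-2C_2\varepsilon)+\kappa^2d\le r_n^2-\kappa^2.\tag{14}$$

Since $r_0\le M_0$, this decrease continues until $r_n<b$. That happens at some index $n_0\le M_0^2/\kappa^2$, which proves (9).

Now suppose $r_n\le R\le M_0$. If $r_n\ge b$, then $r_{n+1}\le r_n\le R$ by (14). If $r_n<b$, then $\sqrt d\ge C_1/2$ gives

$$r_{n+1}\le b+\kappa\sqrt d\le b+2dC_1^{-1}\kappa\le R.$$

By induction, $r_n\le R$ for all $n\ge n_0$. □

## 5. CONCLUSION

The Chen–Gu guarantee follows from an upper and a lower bound on the slope of the penalty, the $\ell_1$ null space inequality, and the usual subgradient recursion. With their other hypotheses unchanged, this argument replaces $5+3\gamma$ by $4$ in the non-convexity threshold and lowers the error constants from $6$ and $3$ to $3$ and $2$.

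## 6. REFERENCES

[1] L. Chen and Y. Gu, "The convergence guarantees of a non-convex approach for sparse recovery using regularized least squares," *ICASSP*, 2014.

[2] L. Chen and Y. Gu, "The convergence guarantees of a non-convex approach for sparse recovery," arXiv:1211.7089.

[3] J.-P. Vial, "Strong and weak convexity of sets and functions," *Mathematics of Operations Research*, vol. 8, no. 2, pp. 231-259, 1983.

[4] H. Zou and R. Li, "One-step sparse estimates in nonconcave penalized likelihood models," *Annals of Statistics*, vol. 36, no. 4, pp. 1509-1533, 2008.

[5] E. Candès, M. Wakin, and S. Boyd, "Enhancing sparsity by reweighted $\ell_1$ minimization," *Journal of Fourier Analysis and Applications*, vol. 14, no. 5-6, pp. 877-905, 2008.

[6] T. Zhang, "Analysis of multi-stage convex relaxation for sparse regularization," *Journal of Machine Learning Research*, vol. 11, pp. 1081-1107, 2010.

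[7] J. Fan, H. Liu, Q. Sun, and T. Zhang, "I-LAMM for sparse learning: Simultaneous control of algorithmic complexity and statistical error," arXiv:1507.01037.

[8] P.-L. Loh and M. Wainwright, "Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima," arXiv:1305.2436.

[9] V. Roulet, N. Boumal, and A. d'Aspremont, "Computational complexity versus statistical performance on sparse recovery problems," arXiv:1506.03295.

[10] N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer, 1985.

[11] D. Davis, D. Drusvyatskiy, K. MacPhee, and C. Paquette, "Subgradient methods for sharp weakly convex functions," arXiv:1803.02461.
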